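# A short proof that the DRL\* and RLT relaxations of rank d ≥ 2 coincide for 0–1 MIPs with all degree d product variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of a theorem of Minoux and Ouzia: for $d\ge 2$, the rank $d$ DRL\* and Sherali–Adams (RLT) relaxations of a 0–1 mixed integer program coincide whenever the formulation contains the standard linearization of every product of $d$ binary variables. The proof consists of a one-line identity and a chain of four inequalities. The theorem was originally stated for $d=1$ as well, and a small example shows that it is false in that case. As an application, the two hierarchies coincide at every rank for the full standard linearization of a linearly constrained pseudoboolean problem of degree at least 2.

## 1. Introduction

Let $E=\{1,\dots,n\}$ and $N=\{1,\dots,n+m\}$. Consider a mixed integer set $P\subseteq\mathbb R^{n+m}$ given by

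$$Ax\le b,\qquad x_j\le 1\ \ (j\in E),\qquad x_j\ge 0\ \ (j\in N),\tag{1}$$

and by $x_j\in\{0,1\}$ for $j\in E$. We say that a set $K\subseteq E$ *has a product variable* if, for one of the continuous variables, denoted $u_K$, the system (1) includes the classical linearization constraints [4]

$$u_K\ge 0,\qquad u_K\le x_k\ \ (k\in K),\qquad u_K\ge\sum_{k\in K}x_k-|K|+1.\tag{2}$$

The remaining constraints are arbitrary and may involve $u_K$.

The RLT hierarchy of Sherali and Adams [7,8] strengthens (1) by multiplying the constraints by polynomial factors and linearizing the products. Minoux and Ouzia [6] introduced a block-decomposable weakening of it, called DRL\*. They showed that the two relaxations of rank $d$ differ only by certain symmetry conditions [6, Theorem 9]. Their main theorem [6, Theorem 11] states that the two coincide when every $d$-subset of $E$ has a product variable. Its precursor is the rank 1 equivalence of Lift-and-Project and RLT for MAX-2SAT, which they attribute to Bonami and Minoux [3]. Adams and Sherali [1] later compared these last two methods at rank 1, and at rank 2 for MAX-2SAT.

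The only earlier argument for general rank that we know of is the one in [6]. It uses an induction (Proposition 7), a rewriting of inclusion–exclusion formulas (Theorem 9), and a comparison of two product variables (Lemma 10 and Theorem 11). Its last step has a gap. Inequalities (76) and (77) of [6] are added, and a monomial of degree $d+1$ is cancelled. In DRL\*, however, the two occurrences of this monomial are different variables, and their equality is the symmetry condition being proved. The statement is in fact false for $d=1$.

We prove the theorem for every $d\ge2$, with no induction and no inclusion–exclusion formulas. To exchange two indices $i$ and $j$, we use a single product variable $u_K$ with *both* indices in $K$. We then pass through the product of $u_K$ with a monomial of degree $d-1$ containing *neither* index. No result of [6] is assumed.

Section 2 defines the relaxations, and Section 3 reduces their equality to the symmetry conditions. Section 4 contains the main theorem and the rank 1 counterexample. Section 5 treats pseudoboolean optimization, and Section 6 concludes.

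## 2. The two Reformulation–Linearization hierarchies

Fix a rank $d$ with $1\le d\le n$. Put $x_0=1$ and $x_H=\prod_{h\in H}x_h$ for $H\subseteq E$. A *$d$-factor* is a polynomial

$$F(I,J\setminus I)=x_I\prod_{j\in J\setminus I}(1-x_j),\qquad I\subseteq J\subseteq E,\quad |J|=d.$$

Write each inequality of (1) as $g\ge0$ with $g$ affine. Let $\mathcal G$ consist of these functions $g$ and the constant $1$. Both relaxations linearize the inequalities $Fg\ge0$, where $F$ is a $d$-factor and $g\in\mathcal G$.

### 2.1. The DRL\* relaxation

The DRL\* linearization replaces $x_H\cdot x_j$ by a variable $\theta^H_j$, for $H\subseteq E$, $|H|\le d$ and $j\in N\cup\{0\}$. The original variable $x_j$ is $\theta_j^\emptyset$, and the conventions are

$$\theta_0^\emptyset=1,\qquad \theta_0^{\{j\}}=\theta_j^\emptyset\ \ (j\in E),\qquad \theta_j^H=\theta_j^{H\setminus\{j\}}\ \ (j\in H).\tag{3}$$

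Following the usual matrix view of lift-and-project methods [5,2], we regard $\theta$ as a bilinear form:

$$\langle x_H,x_j\rangle=\theta^H_j .$$

Its first argument is a multilinear polynomial of degree at most $d$ in the binary variables. Its second argument is an affine function of all the variables. The polyhedron $P^d_{DRL^*}$ is defined by (3) and

$$\langle F,g\rangle\ge0\qquad\text{for all $d$-factors $F$ and all } g\in\mathcal G.\tag{4}$$

This is the definition (45)–(54) of [6], with the products left unexpanded. We use the following standard fact.

**Lemma 1.** *Let $\theta\in P^d_{DRL^*}$ and $g\in\mathcal G$. If a multilinear polynomial $f$ in at most $d$ of the binary variables is nonnegative at all 0–1 points, then $\langle f,g\rangle\ge0$.*

**Proof.** Choose a $d$-set $J\subseteq E$ containing the indices of these variables. Then $f=\sum_{I\subseteq J}f(\mathbf 1_I)\,F(I,J\setminus I)$, because both sides are multilinear and agree at all 0–1 points. Apply (4). ∎

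### 2.2. The Sherali–Adams relaxation

Call $\theta_j^H$ a *copy* of the monomial obtained from $x_Hx_j$ by the rule $x_k^2=x_k$ for $k\in E$. The RLT linearization uses a single variable for each monomial. Hence $P^d_{RLT}$ is identified with the set of points of $P^d_{DRL^*}$ at which all copies of the same monomial are equal.

Equality of the two relaxations is understood in this extended space. It implies equality of their projections onto the original variables.

## 3. The connection between the DRL\* and RLT relaxations

**Proposition 2** ([6, Theorem 9]). *Let $1\le d\le n$. A point $\theta\in P^d_{DRL^*}$ belongs to $P^d_{RLT}$ if and only if it satisfies the symmetry conditions*

$$\theta_j^{S\setminus\{j\}}=\theta_i^{S\setminus\{i\}}\qquad\text{for all } S\subseteq E \text{ with } |S|=d+1 \text{ and all } i,j\in S.\tag{5}$$

**Proof.** Let $k\in T\subseteq E$ with $|T|\le d$. Lemma 1, applied to $x_T$ and to $x_k-x_T$, gives

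$$0\le\langle x_T,1-x_k\rangle\le\langle x_k,1-x_k\rangle=0,\tag{6}$$

where the final equality comes from (3). Thus $\theta_0^T=\theta_k^T=\theta_k^{T\setminus\{k\}}$, so all copies of $x_T$ agree.

The constant monomial has only one copy, and so does each monomial containing a continuous variable. The remaining monomials are the $x_S$ with $|S|=d+1$, whose copies are exactly the variables in (5). ∎

## 4. Problems for which the two relaxations coincide

Theorem 11 of [6], for $d\ge2$, is the case $r=d$ of the following statement.

**Theorem 3.** *Let $1\le d\le n$. Suppose that, for some $r$ with $2\le r\le d+1$, every $r$-subset of $E$ has a product variable. Then $P^d_{DRL^*}=P^d_{RLT}$.*

**Proof.** Let $\theta\in P^d_{DRL^*}$. We verify (5) for a set $S$ of size $d+1$ and distinct $i,j\in S$. Choose an $r$-set $K$ with $\{i,j\}\subseteq K\subseteq S$, and put $u=u_K$ and $H=S\setminus\{i,j\}$. Then

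$$\langle x_Hx_i,\,x_j\rangle\ \le\ \langle x_Hx_i,\,u\rangle\ \le\ \langle x_H,\,u\rangle\ \le\ \langle x_Hx_j,\,u\rangle\ \le\ \langle x_Hx_j,\,x_i\rangle.\tag{7}$$

Indeed, the four inequalities are, in order, the following instances of (4).

1. Multiply $u\ge x_j-\sum_{k\in K\setminus\{j\}}(1-x_k)$ by $x_Hx_i$. The sum contributes zero by (6), since $K\setminus\{j\}\subseteq H\cup\{i\}$.
2. Multiply $u\ge0$ by $x_H(1-x_i)$.
3. Multiply $u\le x_j$ by $x_H(1-x_j)$. The right side becomes $\theta_j^H-\theta_j^{H\cup\{j\}}$, which is zero by (3).
4. Multiply $u\le x_i$ by $x_Hx_j$.

The two ends of (7) give $\theta_j^{S\setminus\{j\}}\le\theta_i^{S\setminus\{i\}}$. Exchanging $i$ and $j$ gives equality, and Proposition 2 completes the proof. ∎

For $r=d$, the two outer inequalities of (7) also occur in the proof of [6, Lemma 10]. The two inner ones supply the link missing from the argument in [6].

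The condition $r\ge2$ is needed to place both $i$ and $j$ in $K$. For a singleton, (2) only says $u_{\{k\}}=x_k$. The case $d=1$ of [6, Theorem 11] would therefore equate the Lovász–Schrijver operators with and without symmetry [5], which are known to differ. Here is an explicit instance.

**Example 4** (failure for $d=r=1$). Let $n=2$, with product variables $u_{\{1\}},u_{\{2\}}$ and the constraints

$$x_1-x_2\le\tfrac12,\qquad x_1+x_2\le\tfrac32 .$$

Let $w$ be the RLT variable for $x_1x_2$. Multiplying the first constraint by $x_1$ and the second by $x_2$ gives $x_1/2\le w\le x_2/2$. So $x_1\le x_2$ holds on $P^1_{RLT}$.

Now take the following points, each extended by $u_{\{k\}}=x_k$:

$$z=(\tfrac12,\tfrac14),\qquad p^1=(1,\tfrac12),\quad q^1=(0,0),\qquad p^2=(\tfrac12,1),\quad q^2=(\tfrac12,0).$$

They all satisfy (1), and $z=z_kp^k+(1-z_k)q^k$ for $k=1,2$. Define $\theta$ by

$$\langle1,g\rangle=g(z),\qquad \langle x_k,g\rangle=z_k\,g(p^k).$$

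Then $\langle1-x_k,g\rangle=(1-z_k)\,g(q^k)$, so (4) holds. The conventions (3) hold because $p^k_k=1$. Thus $z$ lies in the projection of $P^1_{DRL^*}$. It does not lie in the projection of $P^1_{RLT}$, since $z_1>z_2$.

Minoux and Ouzia complement their theorem by showing that inequalities of the form (2) are always implicit in RLT. This also follows at once.

**Proposition 5** ([6, Theorem 12]). *For any system (1) and any $K\subseteq E$ with $2\le|K|\le d$, the inequalities (2) are valid for $P^d_{RLT}$ when $u_K$ is replaced by the RLT variable $\theta_0^K$ of the monomial $x_K$.*

**Proof.** Apply Lemma 1 with $g=1$ to the polynomials $x_K$, $\ x_k-x_K$ for $k\in K$, and $x_K-\sum_{k\in K}x_k+|K|-1$. ∎

## 5. Application to pseudoboolean optimization under linear constraints

Consider minimizing a pseudoboolean function $c_0+\sum_{1\le|K|\le D}c_Kx_K$ of degree $D$ over the 0–1 points of a polyhedron. Its *full standard linearization* is the formulation (85) of [6], with nonnegative variables as in (1). It has a product variable $u_K$ for every $K\subseteq E$ with $1\le|K|\le D$, and the objective $c_0+\sum_K c_Ku_K$.

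**Corollary 6.** *If $D\ge2$, the full standard linearization satisfies $P^d_{DRL^*}=P^d_{RLT}$ for every rank $d=1,\dots,n$.*

**Proof.** Apply Theorem 3 with $r=2$. ∎

Corollary 13 of [6] asserts this for the ranks $d\le D$. Example 4 shows that $D=1$ must be excluded.

## 6. Conclusion

By (6), the rank $d$ DRL\* relaxation already identifies all copies of each binary monomial of degree at most $d$. By (7), one product variable $u_K$ with $\{i,j\}\subseteq K\subseteq S$ identifies the copies indexed by $i$ and $j$ of a monomial $x_S$ of degree $d+1$. These two facts prove the Minoux–Ouzia theorem for all ranks $d\ge2$, which are exactly the ranks for which it holds in general.
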